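\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathcal I}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\newcommand{\hh}{\mathfrak h}
\newcommand{\TW}{T_{\mathrm W}}
\newcommand{\FL}{F_{\mathrm L}}
\newcommand{\FG}{F_{\mathrm{GC}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\dua}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Optimal neural network approximation in DFT]
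{Optimal neural network approximation of unregularized density functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well ReLU networks approximate the exact Lieb functional
of $N$ spinless electrons, without regularization. Our networks receive
finitely many linear features of the density and one explicit nonlinear
feature, the von Weizs\"acker energy. They lie below the exact functional and
approximate it with small relative error on every compact set. On densities
whose von Weizs\"acker energy and first moment sum to at most $A$, the best
uniform error of a network of size $S$ is of order $A/(\log S)^2$, with
matching upper and lower bounds for $N\ge2$. Convergence fails if the nonlinear
feature is omitted or the network is convex in its inputs. The rate comes from
a sharp modulus of continuity for the difference between the Lieb and von
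Weizs\"acker functionals. We also obtain convergent lower bounds on molecular
energies without localization sets, and extend the approximation results to
the grand-canonical functional.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In density-functional theory (DFT), a single functional of the one-body
density determines the ground-state energy of $N$ electrons in every external
potential \cite{HK,Lieb}. Its convex version is the Lieb functional $\FL$.
Evaluating $\FL$ is itself a many-body problem, and parts of it are now often
replaced by trained models \cite{Snyder,Kirkpatrick}. An approximation theory
for such models has to deal with the fact that $\FL$ is nowhere continuous on
its domain in $L^1\cap L^3$ \cite{Lammert}.

Laestadius and Oster \cite{LO} resolve this difficulty by changing the target.
They show that a Moreau--Yosida regularization of $\FL$ is approximated from
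below, uniformly on compact sets, by convex ReLU networks of finitely many
linear features. Their energy estimate contains a regularization shift, a
localization error and the network tolerance
\cite[Theorems~2.5 and~2.13, Corollary~3.2]{LO}. Finitely many linear features
also underlie the relaxations of Garrigue \cite{Garrigue} and of Ehrlacher and
Nenna \cite{EN}. These converge to $\FL$ pointwise, and \cite{EN} gives rates
for energies on bounded domains. None of these results controls the error in
the exact functional uniformly over densities of bounded kinetic energy.

Our aim is to remove the regularization from the theorem of \cite{LO} and to
find the optimal rate. We give the network one more input, the von
Weizs\"acker energy $\TW(\rho)=\int|\nabla\sqrt\rho|^2$. Let $\DD_A$ consist of
the densities of mass $N$ with $\TW(\rho)+\int|x|\rho\le A$. For $N\ge2$, large
$A$ and $S\ge A^C$, we prove
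\begin{equation}\label{eq:main}
 \frac{cA}{(\log S)^2}
 \le\inf_{\operatorname{size}(\FF)\le S}\ \sup_{\rho\in\DD_A}
   |\FL(\rho)-\FF(\rho)|
 \le\frac{CA}{(\log S)^2},
\end{equation}
where $c,C>0$ depend only on $N$. For fixed $A$, accuracy $\delta$ thus takes
networks of size $\exp(\Theta(\delta^{-1/2}))$.

Both bounds rest on the exact modulus of continuity of $\FL-\TW$. Cotar,
Friesecke and Kl\"uppelberg \cite[Theorem~5.3]{CFK} proved local Lipschitz
continuity of the two-electron functional without kinetic energy. Bindini and
De Pascale \cite{BD} lift strong $H^1$ convergence of $\sqrt\rho$ to symmetric
wave functions. They approximate the sign of a wave function in a weighted
Sobolev space, using \cite{CF}, and our approach is related to theirs. We need
a quantitative approximation of this kind, since our densities are close only
in $L^1$. Bounds on the excess of the kinetic energy over $\TW$ at a fixed
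density were recently obtained by Csirik \cite{Csirik}.

\subsection*{Contributions}
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Approximation without regularization.} We construct nonnegative
networks that lie below $\FL$ everywhere, approximate it on any compact set,
and achieve the upper bound in \eqref{eq:main} (Theorem~\ref{thm:upper}).
\item \emph{Optimality.} The lower bound in \eqref{eq:main} holds for every
function of $\TW$ and $S$ linear features, whatever its architecture. The error
stays above $cA$ if this function is convex or ignores $\TW$
(Theorem~\ref{thm:lower}). Both of our departures from the networks of
\cite{LO} are therefore necessary.
\item \emph{The sharp modulus.} Where $\TW$ is bounded, the $L^1$ modulus of
continuity of $\FL-\TW$ is of order $(\log t)^{-2}$
(Theorem~\ref{thm:modulus} and Proposition~\ref{prop:cut}).
\item \emph{Energies.} Unrestricted minimization of a network gives lower
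bounds on the energy that converge uniformly on classes of decaying
potentials, which need not be compact (Theorem~\ref{thm:energy}).
\end{enumerate}

Section~\ref{sec:abstract} provides the approximation tools, and
Section~\ref{sec:dft} applies them to canonical and grand-canonical DFT. All
proofs are given in Section~\ref{sec:proofs}.

\section{Abstract approximation framework}\label{sec:abstract}

We use the real spaces $X=L^1(\RR^3)\cap L^3(\RR^3)$ and
$X^*=L^\infty(\RR^3)+L^{3/2}(\RR^3)$. For $\nu>0$, let
\[
 \II_\nu=\Bigl\{\rho\ge0:\sqrt\rho\in H^1(\RR^3),\ \int\rho=\nu\Bigr\}.
\]
Unless stated otherwise, $c,C>0$ depend only on the mass ($\nu$ or $N$) and may
change from line to line. Sobolev's inequality gives
$\norm\rho_X\le C(1+\TW(\rho))$ on $\II_\nu$.

\subsection{Lipschitz approximation of direction fields}

Let $\hh$ be a separable complex Hilbert space and $\psi\in H^1(\RR^3;\hh)$.
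Put $u=|\psi|$. On $\{u>0\}$, define the direction field $\omega=\psi/u$ and its
gradient $\nabla\omega=(\nabla\psi-\omega\nabla u)/u$. Since
$\nabla u=\operatorname{Re}\dua{\omega}{\nabla\psi}$ there,
\begin{equation}\label{eq:split}
 \norm{\nabla\psi}_2^2=\norm{\nabla u}_2^2+\int u^2|\nabla\omega|^2 .
\end{equation}
The next result replaces $\omega$ by a Lipschitz field with almost no increase
in the last term. The power of $\delta$ in the exponential determines the rate
in \eqref{eq:main}.

\begin{theorem}[Lipschitz approximation]\label{thm:lip}
There is an absolute constant $C_0$ such that, for every $\psi$ as above,
$\Lambda>0$ and $0<\delta\le1$, one can find a separable Hilbert space $\hh'$, a
linear isometry $U:\hh\to\hh'$ and a map $\omega':\RR^3\to\hh'$ with
$|\omega'|=1$ and
\begin{gather*}
 \Lip\omega'\le\Lambda e^{C_0/\sqrt\delta},\qquad
 \norm{u\omega'-U\psi}_2\le C_0\Lambda^{-1}\norm{\nabla\psi}_2,\\
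 \int u^2|\nabla\omega'|^2\le\int u^2|\nabla\omega|^2
      +C_0\delta\norm{\nabla\psi}_2^2 .
\end{gather*}
\end{theorem}

The proof averages the Lipschitz truncations of \cite{AF,Hajlasz} over many
levels. The weights are inspired by Widman's hole-filling argument
\cite{Widman}.

For a trace-class operator $\gamma\ge0$ on $L^2(\RR^3)$, write
$\TT(\gamma)=\Tr(-\Delta\gamma)$. If $\psi_j$ are the components of $\psi$ in an
orthonormal basis, then $\gamma_\psi=\sum_j|\psi_j\rangle\langle\psi_j|$ has
density $|\psi|^2$ and $\TT(\gamma_\psi)=\norm{\nabla\psi}_2^2$. Every $\gamma$
with $\TT(\gamma)<\infty$ arises in this way. Moreover,
$\gamma_{U\psi}=\gamma_\psi$ for linear isometries $U$, and
\begin{equation}\label{eq:tracenorm}
 \norm{\gamma_\psi-\gamma_{\psi'}}_\tr
 \le(\norm\psi_2+\norm{\psi'}_2)\norm{\psi-\psi'}_2 .
\end{equation}

\begin{proposition}\label{prop:onebody}
There is $t_0>0$ with the following property. Let $0<t\le t_0$ and
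$\rho,\sigma\in\II_\nu$ with $\norm{\rho-\sigma}_1\le t$. For every $\gamma\ge0$
with density $\rho$ and $\TT(\gamma)<\infty$, there is $\gamma'\ge0$ with density
$\sigma$ such that
\[
 \norm{\gamma-\gamma'}_\tr\le Ct^{1/4},\qquad
 \TT(\gamma')-\TW(\sigma)\le\TT(\gamma)-\TW(\rho)
   +\frac{C\,\TT(\gamma)}{(\log t)^2}.
\]
\end{proposition}

\subsection{Neural-network approximation}

Each unit of a \emph{ReLU network} applies $s\mapsto\max\{0,s\}$ to an affine
function of the inputs and the earlier units. The output is an affine function
of all inputs and units. An \emph{augmented network} on $\II_\nu$ is a
functional
\begin{equation}\label{eq:network}
 \FF(\rho)=\Phi\bigl(\TW(\rho),\dua{a_1}{\rho},\ldots,\dua{a_n}{\rho}\bigr),
 \qquad a_i\in X^*,
\end{equation}
where $\Phi:\RR^{1+n}\to\RR$ is a ReLU network. Its \emph{rank} is $n$, and its
\emph{size} is $n$ plus the number of units. If $\Phi$ ignores its first
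argument, $\FF$ is a \emph{finite-rank ReLU network} in the sense of \cite{LO}.

To bound the size, we use the classical simulation of Boolean circuits by
networks. Shifted grids deal with inputs near a rounding threshold, a device
similar to one in \cite{LSYZ}. We write $|\cdot|_1$ for the $\ell^1$ norm.

\begin{proposition}\label{prop:circuit}
Let $N,q\in\mathbb N$, and let $f:[0,N]^n\to[0,b]$ be $b$-Lipschitz for
$|\cdot|_1$. Suppose that a Boolean circuit with $s$ gates maps the unary
encoding of each $y\in(q^{-1}\mathbb Z)^n\cap[0,N]^n$ to the binary digits of a
number within $\eta$ of $f(y)$. Then a ReLU network with at most $Cq(s+nq)$ units
approximates $f$ within $\eta+2nb/q$ on all of $[0,N]^n$.
\end{proposition}

\section{Application to density-functional theory}\label{sec:dft}

\subsection{Universal functionals and their modulus of continuity}
\label{sec:modulus}

As in \cite{LO}, we consider $N$ spinless fermions in $\RR^3$. A state is an
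operator $\Gamma\ge0$ of trace one on $\bigwedge^NL^2(\RR^3)$. Its one-body
density matrix $\gamma_\Gamma$ has trace $N$ and density $\rho_\Gamma$. With
$W=\sum_{j<k}|x_j-x_k|^{-1}$ and $0\le\kappa\le1$, define on $\II_N$
\[
 F_\kappa(\rho)=\inf_{\rho_\Gamma=\rho}
   \bigl\{\TT(\gamma_\Gamma)+\kappa\Tr(W\Gamma)\bigr\},
 \qquad P_\kappa=F_\kappa-\TW .
\]
Thus $F_1=\FL$, and $F_0$ is the Kohn--Sham kinetic energy. The functionals
$F_\kappa$ and $\TW$ are convex, and $P_\kappa\ge0$ by \eqref{eq:split}. We use
three standard facts.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item Every $\rho\in\II_N$ is the density of a Slater determinant with kinetic
energy at most $C\TW(\rho)$ \cite[Theorem~1.2]{Lieb}. With Hardy's inequality,
this gives $F_\kappa\le C(1+\TW)$.
\item The one-body density matrices of $N$-particle states are exactly the
operators $0\le\gamma\le1$ of trace $N$ (Coleman's theorem, see
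\cite[Chapter~3]{LS}).
\item The infimum defining $\FL$ is attained \cite[Section~4]{Lieb}.
\end{enumerate}
For $\kappa>0$, the dilation $\rho^\kappa(x)=\kappa^{-3}\rho(x/\kappa)$ satisfies
\begin{equation}\label{eq:scaling}
 \FL(\rho^\kappa)=\kappa^{-2}F_\kappa(\rho),\qquad
 \TW(\rho^\kappa)=\kappa^{-2}\TW(\rho),
\end{equation}
so (F3) also applies to $F_\kappa$.

The following estimate turns one-body constructions into bounds on the
many-body functional. The operator $\gamma'$ is allowed to violate the Pauli
constraint.

\begin{proposition}\label{prop:transfer}
Let $\Gamma$ be a state and $\gamma=\gamma_\Gamma$. Let $\gamma'\ge0$ have density
$\sigma\in\II_N$, and assume $\Theta=1+\TT(\gamma)+\TT(\gamma')<\infty$. Then
\[
 F_\kappa(\sigma)\le\TT(\gamma')+\kappa\Tr(W\Gamma)
   +C\Theta\norm{\gamma-\gamma'}_\tr^{1/4}.
\]
\end{proposition}

\begin{theorem}[Modulus of continuity]\label{thm:modulus}
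Let $0\le\kappa\le1$, $0<t\le1/2$ and $\rho,\sigma\in\II_N$ with
$\norm{\rho-\sigma}_1\le t$. Then
\[
 |P_\kappa(\rho)-P_\kappa(\sigma)|
 \le C\,\frac{1+\TW(\rho)+\TW(\sigma)}{(\log t)^2}.
\]
\end{theorem}

This modulus is attained, even by pairs of densities that agree on a
prescribed, exponentially large family of linear features.

\begin{proposition}\label{prop:cut}
Let $N\ge2$. There are $\kappa_0,L_0,c,C>0$ such that the following holds for
$0<\kappa\le\kappa_0$, $L\ge L_0$ and $n\le e^{cL}$. Given
$a_1,\ldots,a_n\in X^*$, there exist $\rho,\sigma\in\II_N$, supported in
$\{|x|\le C\}$ and with $\TW(\rho),\TW(\sigma)\le C$, such that
\[
 \dua{a_i}{\rho-\sigma}=0\quad(i\le n),\qquad
 \norm{\rho-\sigma}_1\le e^{-L},\qquad
 P_\kappa(\rho)-P_\kappa(\sigma)\ge\frac c{L^2}.
\]
Both densities are smooth and positive on some closed ball.
\end{proposition}

By \eqref{eq:scaling}, Theorem~\ref{thm:modulus} is therefore sharp at the
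physical coupling $\kappa=1$. In the example, two regions containing one electron
each are joined by many thin channels. The Pauli principle forces the
direction field to turn inside the channels, at a cost of order $L^{-2}$. We
save a fixed part of this cost by closing a set of channels in a way that the
features cannot detect.

\subsection{Canonical functionals and optimal network size}\label{sec:networks}

Recall that
\[
 \DD_A=\Bigl\{\rho\in\II_N:\TW(\rho)+\int|x|\rho(x)\,\dd x\le A\Bigr\}.
\]

\begin{theorem}[Approximation of the exact functional]\label{thm:upper}
In each of the following cases, there is an augmented network $\FF$ with
$\TW\le\FF\le\FL$ on all of $\II_N$ and with the stated accuracy.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $K\subset\II_N$ is relatively compact in $L^1$ and $\delta>0$, then
\[
 \FL-\FF\le\delta(1+\TW)\quad\text{on }K.
\]
\item If $A\ge2$ and $S\ge A^C$, then $\FF$ has size at most $S$ and
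\[
 \FL-\FF\le\frac{CA}{(\log S)^2}\quad\text{on }\DD_A.
\]
\end{enumerate}
\end{theorem}

Part (i) covers every compact set allowed in \cite[Corollary~3.2]{LO}, including
those on which $\FL$ is unbounded. Together with part (ii), the next theorem
proves \eqref{eq:main}.

\begin{theorem}[Optimality]\label{thm:lower}
Let $N\ge2$. There are $A_0,c>0$ with the following property. Let $A\ge A_0$ and
$n\ge2$, and let $\FF$ have the form \eqref{eq:network} with an arbitrary function
$\Phi:\RR^{1+n}\to\RR$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\sup_{\DD_A}|\FL-\FF|\ge cA/(\log n)^2$.
\item If $\Phi$ is convex, or independent of its first argument, then
$\sup_{\DD_A}|\FL-\FF|\ge cA$.
\end{enumerate}
\end{theorem}

Let $D(\rho)=\frac12\iint\rho(x)\rho(y)|x-y|^{-1}$. The von Weizs\"acker term
cancels in the exchange--correlation functional $E_{\mathrm{xc}}=F_1-F_0-D$, so
linear features suffice for it. We do not claim optimality in this case.

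\begin{corollary}\label{cor:xc}
For $A\ge2$ and $S\ge A^C$, there is a finite-rank ReLU network $\NN$ of size at
most $S$ with $|E_{\mathrm{xc}}-\NN|\le CA/(\log S)^2$ on $\DD_A$.
\end{corollary}

\subsection{Localization and uniform energy approximation}\label{sec:energy}

For $v\in X^*$ and nonempty $K\subset\II_N$, put
$E_{\FF,K}(v)=\inf_{\rho\in K}\{\FF(\rho)+\dua v\rho\}$. The exact energy is
$E=E_{\FL,\II_N}$. If $K$ is relatively compact in $L^1$ and $\TW$ is bounded on
$K$, Theorem~\ref{thm:upper}(i) gives a network with
\[
 -\delta\le E_{\FF,K}(v)-E(v)\le E_{\FL,K}(v)-E(v),\qquad v\in X^*.
\]
No regularization shift appears. For decaying potentials, we can also remove
the localization error on the right.

Call $\mathcal V\subset X^*$ \emph{uniformly localized} if, for every $\eta>0$,
there is $M$ such that each $v\in\mathcal V$ can be written as
\begin{equation}\label{eq:localized}
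 v=v_1+v_2,\qquad |v_1|\le M\mathbf 1_{(-M,M)^3},\qquad\norm{v_2}_{X^*}\le\eta .
\end{equation}
The noncompact class $\{v:|v(x)|\le|x|^{-1}\}$ is an example. Another is the class
of all molecular Coulomb potentials with bounded total nuclear charge and any
number of nuclei in a fixed ball. In both cases one can take
$M=O(\eta^{-1})$, by cutting off the Coulomb kernel at distances of order $\eta$
and $\eta^{-1}$.

\begin{theorem}\label{thm:energy}
Let $\mathcal V$ be uniformly localized and $0<\delta\le1$. There is a convex
augmented network $\GG$ with $0\le\GG\le\FL$ on $\II_N$ such that every functional
$\FF$ with $\GG\le\FF\le\FL$ satisfies
\[
 E(v)-\delta\le E_{\FF,\II_N}(v)\le E(v),\qquad v\in\mathcal V.
\]
If \eqref{eq:localized} holds with $M=O(\eta^{-1})$, then $\GG$ has rank
$O(\delta^{-9})$, with a constant depending on $N$ and $\mathcal V$.
\end{theorem}

The maximum of $\GG$ and a network from Theorem~\ref{thm:upper} thus approximates
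the exact functional and the unrestricted energies at once. Molecular energies
require only polynomially many features in $1/\delta$, whereas the functional
requires $\exp(c\delta^{-1/2})$.

\subsection{Grand-canonical functionals}\label{sec:gc}

The functional $\FG$ is defined like $\FL$, with the infimum taken over families
$\Gamma=(\Gamma_k)_{k\ge0}$ of nonnegative $k$-fermion operators with
$\sum_k\Tr\Gamma_k=1$ \cite{LLS}. Densities and energies are summed over $k$.
Mixing the determinant from (F1) with the vacuum gives
$\TW\le\FG\le C(1+\TW)$ on $\II_\nu$.

\begin{proposition}\label{prop:gc}
Let $\nu>0$. Theorem~\ref{thm:modulus} holds for $\FG-\TW$ on $\II_\nu$.
Theorems~\ref{thm:upper} and~\ref{thm:energy} hold for $\FG$ on $\II_\nu$, with
rank in place of size in Theorem~\ref{thm:upper}(ii).
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:abstract}}

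\begin{proof}[Proof of Theorem~\ref{thm:lip}]
\emph{Step 1: truncation at one level.}
Let $M$ be a sufficiently large absolute multiple of the Hardy--Littlewood
maximal function of $|\nabla\psi|$. Then $\norm M_2\le C\norm{\nabla\psi}_2$.
Outside a null set, which we discard, $M\ge|\nabla\psi|$ and
\[
 |\psi(x)-\psi(y)|\le|x-y|\,(M(x)+M(y)).
\]
For scalar functions, see \cite{Hajlasz}. The vector case follows by considering
$\operatorname{Re}\dua e\psi$ for a countable dense set of unit vectors $e$. On
$\{u>0\}$, put $g=M/u$. Then $|\nabla\omega|\le g$ and
\[
 |\omega(x)-\omega(y)|\le\frac{2|\psi(x)-\psi(y)|}{\max\{u(x),u(y)\}}
 \le2|x-y|\,(g(x)+g(y)).
\]
For $k\ge0$, let $\Lambda_k=2^k\Lambda$ and $E_k=\{u>0,\ g\le\Lambda_k\}$.
Kirszbraun's theorem, followed by projection onto the unit ball, gives a
$4\Lambda_k$-Lipschitz map $\omega_k:\RR^3\to\hh$ with $|\omega_k|\le1$ and
$\omega_k=\omega$ on $E_k$. In particular, $|\nabla\omega_k|\le7\Lambda_k$.

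If a bounded Lipschitz map $\tilde\omega$ equals $\omega$ on a measurable subset
of $\{u>0\}$, then $\nabla\tilde\omega=\nabla\omega$ almost everywhere on that
subset. Indeed, the $H^1$ function $u\tilde\omega-\psi$ vanishes there, and hence
so does its gradient.

\emph{Step 2: combining the levels.}
Let $q_i=q_1(8/7)^{i-1}$, $1\le i\le I$, be normalized by $\sum_iq_i=1$, where $I$
is the least integer for which $q_1\le\delta$. Then $(8/7)^I\le C/\delta$ and
\begin{equation}\label{eq:weights}
 7q_j-\sum_{i<j}q_i=7q_1,\qquad 1\le j\le I.
\end{equation}
Starting at $0$, take consecutive blocks of integers $S_1,\ldots,S_I$ of lengths
$J_i=\lceil(q_i/q_1)^{1/2}\rceil$. We have $q_i/J_i^2\le\delta$ and
$\sum_iJ_i\le C\delta^{-1/2}$.

On the unit ball of $\hh$, the map $z\mapsto(z,1-|z|)\in\hh\oplus\mathbb C$ is
$\sqrt2$-Lipschitz and has norm at least $1/\sqrt2$. Its normalization
$\pi(z)=(z,1-|z|)/|(z,1-|z|)|$ is therefore $2$-Lipschitz. Define
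\[
 \theta_i=\pi\Bigl(\frac1{J_i}\sum_{k\in S_i}\omega_k\Bigr),\qquad
 \omega'=(\sqrt{q_i}\,\theta_i)_{i\le I},\qquad
 Uz=(\sqrt{q_i}\,(z,0))_{i\le I},
\]
with $\hh'=(\hh\oplus\mathbb C)^I$. Then $|\omega'|=1$, and the Lipschitz bound
follows from the bound on $\sum_iJ_i$. Since $\omega'=U\omega$ on $E_0$,
\[
 \norm{u\omega'-U\psi}_2^2\le4\int_{\{g>\Lambda\}}u^2\le4\Lambda^{-2}\norm M_2^2 .
\]

\emph{Step 3: the energy.}
Almost everywhere on $E_0$, we have $|\nabla\omega'|=|\nabla\omega|$. At a point
with $g>\Lambda$, let $S_j$ be the last block containing some $k$ with
$\Lambda_k<g$. Put $e_i=\sum_{k\in S_i,\,\Lambda_k<g}\Lambda_k$, so that
$\sum_ie_i\le2g$. By Step~1, at almost every such point,
\[
 |\nabla\theta_i|\le
 \begin{cases}
  14e_i/J_i,&i<j,\\
  2|\nabla\omega|+14e_j/J_j,&i=j,\\
  |\nabla\omega|,&i>j.
 \end{cases}
\]
Using \eqref{eq:weights}, we obtain
\begin{align*}
 |\nabla\omega'|^2=\sum_iq_i|\nabla\theta_i|^2
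 &\le\Bigl(1+7q_j-\sum_{i<j}q_i\Bigr)|\nabla\omega|^2+C\delta\sum_ie_i^2\\
 &\le|\nabla\omega|^2+C\delta g^2 .
\end{align*}
Multiplication by $u^2$ and integration complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onebody}]
Write $\gamma=\gamma_\psi$. Apply Theorem~\ref{thm:lip} with
$\Lambda=t^{-1/4}\TT(\gamma)^{1/2}$ and $\delta=(8C_0/\log t)^2$, which is at most
one for small $t$. Then $(\Lip\omega')^2\le t^{-3/4}\TT(\gamma)$. Set
$\psi'=\sqrt\sigma\,\omega'$ and $\gamma'=\gamma_{\psi'}$. We have
\[
 \norm{\psi'-U\psi}_2\le\norm{\sqrt\sigma-\sqrt\rho}_2+C_0t^{1/4}\le Ct^{1/4},
\]
so \eqref{eq:tracenorm} gives the first claim. By \eqref{eq:split},
\[
 \TT(\gamma')-\TW(\sigma)=\int\sigma|\nabla\omega'|^2
 \le\int\rho|\nabla\omega'|^2+3t^{1/4}\TT(\gamma).
\]
The energy bound of Theorem~\ref{thm:lip} now gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
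For $1\le i\le n$, $0\le j<q$ and $0\le k<Nq$, two units compute
\[
 \beta_{ijk}(y)=\min\{1,\max\{0,q^2y_i-kq-j\}\}.
\]
For each $y$ and $i$, at most one pair $(j,k)$ gives a value outside $\{0,1\}$.
For all but at most $n$ indices $j$, the array $(\beta_{ijk})_{i,k}$ is therefore
the unary encoding of a grid point within $n/q$ of $y$ in $|\cdot|_1$. For each
$j$, feed this array into a copy of the circuit, implementing NOT by $1-\beta$
and AND by $\max\{0,\beta+\beta'-1\}$. Read the result as a linear combination of
the output digits and clip it to $[0,b]$. The average over $j$ differs from
$f(y)$ by at most $\eta+nb/q+nb/q$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:modulus}}

Let $Z$ be a Hilbert--Schmidt operator on the $k$-fermion space. Hardy's
inequality, applied to each term of $W$, gives
\begin{equation}\label{eq:hardy}
 \norm{WZ}_\HS\le k^2\,\TT(\gamma_{ZZ^*})^{1/2}.
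\end{equation}
For two such operators of finite kinetic energy,
\begin{equation}\label{eq:Wdiff}
 |\Tr(WZ'Z'^*)-\Tr(WZZ^*)|\le\norm{Z-Z'}_\HS\bigl(\norm{WZ}_\HS+\norm{WZ'}_\HS\bigr).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Put $d=\norm{\gamma-\gamma'}_\tr$, $\eta=\sqrt{Nd}$ and $s=4N\eta$. The case $d=0$
is trivial. If $s\ge1$, the claim follows from (F1) and
$\TW(\sigma)\le\TT(\gamma')$. Assume $0<s<1$.

We use a contraction due to Datta and Renner \cite{DR}. Let
$\alpha=\gamma'+(\gamma-\gamma')_+$, so that $\gamma,\gamma'\le\alpha$. The relation
$B\alpha^{1/2}=\gamma'^{1/2}$, with $B=0$ on $\ker\alpha$, defines a contraction,
and
\begin{equation}\label{eq:contraction}
 B\gamma B^*\le\gamma',\qquad
 \Tr\bigl[(1-B)\gamma(1-B)^*\bigr]\le\norm{\alpha^{1/2}-\gamma'^{1/2}}_\HS^2\le d .
\end{equation}
The last step is the Powers--St\o rmer inequality
$\norm{\alpha^{1/2}-\gamma'^{1/2}}_\HS^2\le\norm{\alpha-\gamma'}_\tr$ \cite{PS}.
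Let $Z=\Gamma^{1/2}$ and $Z'=B^{\otimes N}Z$. Telescoping $1-B^{\otimes N}$ over
the particles gives
\begin{equation}\label{eq:telescope}
 \norm{Z-Z'}_\HS^2\le N\Tr\bigl[(1-B)\gamma(1-B)^*\bigr]\le\eta^2 .
\end{equation}
Thus $\Gamma_1=Z'Z'^*$ has trace $1-r$ with $0\le r\le2\eta$. Since $B^*B\le1$,
its one-body density matrix satisfies $\gamma_1\le B\gamma B^*\le\gamma'$. By
\eqref{eq:hardy} and \eqref{eq:Wdiff},
$\Tr(W\Gamma_1)\le\Tr(W\Gamma)+C\eta\Theta^{1/2}$.

We next restore the missing density. Apply (F1) to $2\sigma\in\II_{2N}$ and halve
the resulting projection. This gives $0\le\gamma_0\le1/2$ with density $\sigma$
and $\TT(\gamma_0)\le C\Theta$. Set
\[
 \gamma_2=(1-s)(\gamma'-\gamma_1)+s\gamma_0,\qquad q=(1-s)r+s\le C\eta .
\]
Then $\Tr\gamma_2=Nq$ and $0\le\gamma_2\le Nr+s/2\le s\le q$. By (F2), $\gamma_2$
is the one-body density matrix of an $N$-particle operator $\Gamma_2\ge0$ of trace
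$q$. Cauchy--Schwarz and \eqref{eq:hardy} give
$\Tr(W\Gamma_2)\le C(q\Theta)^{1/2}$.

The operator $(1-s)\Gamma_1+\Gamma_2$ is a state. Its one-body density matrix is
$(1-s)\gamma'+s\gamma_0$, so its density is $\sigma$. Its energy is at most
$\TT(\gamma')+\kappa\Tr(W\Gamma)+C\eta^{1/2}\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
By (F1), we may assume $t\le t_0$. Choose a state $\Gamma$ with density $\rho$ and
energy at most $F_\kappa(\rho)+t$. Let $\gamma'$ be obtained from $\gamma_\Gamma$ by
Proposition~\ref{prop:onebody}. Both kinetic energies are at most $C\Theta$, where
$\Theta=1+\TW(\rho)+\TW(\sigma)$. Proposition~\ref{prop:transfer} yields
\[
 P_\kappa(\sigma)\le P_\kappa(\rho)+t+C\Theta\bigl((\log t)^{-2}+t^{1/16}\bigr).
\]
Exchanging $\rho$ and $\sigma$ proves the theorem.
\end{proof}

We record one more consequence of (F2) and \eqref{eq:hardy}. Suppose that
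$\sigma\in\II_N$ and that $\sqrt\sigma$ is a finite sum of functions $u_j\in H^1$
with $\norm{u_j}_2\le1$ and $u_iu_j=0$ for $i\ne j$. A state with one-body density
matrix $\sum_j|u_j\rangle\langle u_j|$ then shows that
\begin{equation}\label{eq:disconnected}
 P_\kappa(\sigma)\le C\kappa\,\TW(\sigma)^{1/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
A parameter $0<\theta<1/2$ will be fixed in Step~4. Until then, constants are
independent of $\theta$, $\kappa$ and $L$, and $L$ is large depending on $\theta$.
We write $x=(x_1,x')$.

\emph{Step 1: the density $\rho$.}
For $|s|\le2$, put
\[
 p(s)=\bar s\Bigl(\frac1{\log^2(10/\bar s)}+\frac1L\Bigr),\qquad
 \bar s=\max\{|s|,e^{-L}\}.
\]
This even function satisfies $p\le2\bar s$, and $0\le p'\le3p/s$ for $s>0$. Hence
\begin{equation}\label{eq:profile}
 \int_{-2}^2|(\sqrt p)'|^2\le C\int_{e^{-L}}^2\frac{p(s)}{s^2}\,\dd s\le C,
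 \qquad \int_{-1}^1\frac{\dd s}{p(s)}\le CL^2 .
\end{equation}
Let $\ell=e^{-\theta L}$ and $m=\lfloor\ell^{-1/2}\rfloor$. Divide
$\Sigma=(-1,1)^2$ into $m^2$ equal squares $\Sigma_j$. We separate the channels
over these squares by the walls $Z=[-\ell,\ell]\times\bigcup_j\partial\Sigma_j$,
and put $\beta=\min\{1,\dist(\cdot,Z)/\ell\}$. Fix a smooth even function
$0\le\zeta_0\le1$, equal to one on $[-1,1]$ and supported in $[-1.01,1.01]$. With
$\zeta(x)=\prod_{i=1}^3\zeta_0(x_i)$, define
\[
 \rho=c_0\,p(x_1)\beta^2\zeta^2+\rho_* .
\]
Here $c_0$ normalizes the first term to mass two, and $\rho_*$ is a fixed sum of
$N-2$ squares of $L^2$-normalized smooth functions with disjoint compact
supports in $\{x_1>2\}$.

We have $c\le c_0\le C$. The gradient of $\beta$ is supported on a set of volume
at most $Cm\ell^2$, on which $p\le4\ell$. Thus $\int p|\nabla\beta|^2\le Cm\ell$,
and $\TW(\rho)\le C$. The function $\sqrt\rho$ is Lipschitz. For $|x_1|\le1$, it is
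even in $x_1$ and nondecreasing in $|x_1|$.

On the boxes $U_\pm=\{0.01<\pm x_1<1\}\times\Sigma$, the density is smooth and
$c\le\rho\le C$. Since $p(s)/s^3$ is nonincreasing for $s>0$, we have
$\int_1^{1.01}p\le0.05\int_0^1p$. Also $\int_0^{0.01}p\le0.01\int_0^1p$. Each box
therefore has mass between $3/4$ and $1$. Finally, let $\Sigma'\subset\Sigma$
consist of the points at distance more than $\ell$ from all $\partial\Sigma_j$. Then
$|\Sigma\setminus\Sigma'|\le Cm\ell$, and $\rho=c_0p(x_1)$ on $(-1,1)\times\Sigma'$.

\emph{Step 2: a comparison inequality.}
Let $\Gamma$ minimize $F_\kappa(\rho)$, write $\gamma_\Gamma=\gamma_\psi$, and let
$\omega=\psi/\sqrt\rho$. For $B\subset\RR^3$, put
$\EE(B)=\int_B\rho|\nabla\omega|^2$. By \eqref{eq:split},
\[
 \EE(\RR^3)+\kappa\Tr(W\Gamma)=P_\kappa(\rho)\le C .
\]
Suppose that $\sigma\in\II_N$ has a compactly supported Lipschitz square root. Let
$\omega'$ be a unit vector field in $H^1_{\mathrm{loc}}(\{\sigma>0\};\hh)$ with
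$\TW(\sigma)+\int\sigma|\nabla\omega'|^2\le C$. Then $\sqrt\sigma\,\omega'\in H^1$,
as one sees from the approximations $(\sqrt\sigma-\varepsilon)_+\omega'$.
Proposition~\ref{prop:transfer} and \eqref{eq:tracenorm} give
\begin{equation}\label{eq:compare}
 P_\kappa(\sigma)-P_\kappa(\rho)\le\int\sigma|\nabla\omega'|^2-\EE(\RR^3)
   +C\norm{\sqrt\sigma\,\omega'-\psi}_2^{1/4}.
\end{equation}

We obtain trial fields by stretching. For $0<r\le1/4$ and $|z|<r^2$, let
$\phi_{r,z}$ be the identity outside $(-r,r)$, and let it map $(-r,z)$ and $(z,r)$
affinely and increasingly onto $(-r,-r^2)$ and $(r^2,r)$. Its slopes lie between
$(1-r)/(1+r)$ and $1$, and $|\phi_{r,z}(s)|\ge|s|$. By the monotonicity of $\rho$,
the field $\omega_{r,z}(x)=\omega(\phi_{r,z}(x_1),x')$ is locally $H^1$ on
$\{\rho>0,\ x_1\ne z\}$. For measurable $V\subset\RR^2$, a change of variables gives
\begin{equation}\label{eq:stretch}
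 \int_{(-r,r)\times V}\rho|\nabla\omega_{r,z}|^2
 \le(1+3r)\,\EE\bigl(\{r^2<|x_1|<r\}\times V\bigr).
\end{equation}

\emph{Step 3: the energy in a slab.}
Multiply the first term of $\rho$ by $\min\{1,e^L|x_1|\}^2$ and renormalize this
term to mass two. Call the resulting density $\rho^\circ$. Since
\begin{equation}\label{eq:centralmass}
 \int_{\{|x_1|<e^{-L}\}}\rho\le Ce^{-2L},
\end{equation}
we have $\TW(\rho^\circ)\le C$, $\rho^\circ\le(1+e^{-L})\rho$ and
$\norm{\rho-\rho^\circ}_1\le e^{-L}$. Theorem~\ref{thm:modulus} gives
\begin{equation}\label{eq:fullcut}
 P_\kappa(\rho)\le P_\kappa(\rho^\circ)+CL^{-2}.
\end{equation}
As \eqref{eq:disconnected} applies to $\rho^\circ$, it follows that
$\EE(\RR^3)\le C\kappa+CL^{-2}$. Next, use \eqref{eq:compare} with
$\sigma=\rho^\circ$ and $\omega'=\omega_{r,0}$. By \eqref{eq:stretch},
\[
 P_\kappa(\rho^\circ)-P_\kappa(\rho)\le-\EE(\{|x_1|<r^2\})+Cr^{1/8}+Ce^{-L/8}.
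\]
Together with \eqref{eq:fullcut} and the bound on $\EE(\RR^3)$, this proves
\begin{equation}\label{eq:slab}
 \EE(\{|x_1|<s\})\le C\min\{\kappa,s^{1/16}\}+CL^{-2},\qquad 0<s\le1 .
\end{equation}

\emph{Step 4: the field turns inside the channels.}
Let $\omega_\pm$ be the means of $\omega$ over $U_\pm$. Poincar\'e's inequality
gives $\norm{\omega-\omega_\pm}_{L^2(U_\pm)}\le C\EE(\RR^3)^{1/2}$. The constraint
$\gamma_\psi\le1$ implies $\int\rho|\dua{\omega_+}{\omega}|^2\le1$, whereas
$|\dua{\omega_+}{\omega}|\ge1-|\omega-\omega_+|$. Taking norms in
$L^2(U_+\cup U_-,\rho\,\dd x)$, we find
\begin{equation}\label{eq:pauli}
 1\ge\sqrt{3/2}-|\omega_+-\omega_-|-C\EE(\RR^3)^{1/2}.
\end{equation}

We carry this information to the planes $x_1=\pm\ell^2$. For $0<a<b\le1$,
Cauchy--Schwarz gives
\[
 \int_a^b\norm{\partial_1\omega(\pm s,\cdot)}_{L^2(\Sigma')}\,\dd s
 \le C\Bigl(\EE(\{|x_1|<b\})\int_a^b\frac{\dd s}{p(s)}\Bigr)^{1/2}.
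\]
Let $k_0=\lceil32\log L\rceil$. For $0\le k<k_0$, the integral of $1/p$ over
$(e^{-k-1},e^{-k})$ is at most $C(1+k)^2$. Over $(\ell^2,e^{-k_0})$, it is at most
$2\theta L^2$, and the corresponding energy in \eqref{eq:slab} is at most
$CL^{-2}$. Start from a slice of $U_\pm$ on which the Poincar\'e bound holds, and
sum over these intervals. We obtain
\begin{align*}
 \norm{\omega(\pm\ell^2,\cdot)-\omega_\pm}_{L^2(\Sigma')}
 &\le C\sum_{0\le k<k_0}(1+k)\bigl(\kappa^{1/4}e^{-k/64}+L^{-1}\bigr)+C\sqrt\theta\\
 &\le C\bigl(\kappa^{1/4}+\sqrt\theta+L^{-1}\log^2L\bigr).
\end{align*}
Fix $\theta$ and $\kappa_0$ so small that, for $\kappa\le\kappa_0$ and large $L$,
this is at most $1/100$ and \eqref{eq:pauli} gives $|\omega_+-\omega_-|\ge1/5$. By
Chebyshev's inequality,
\[
 |\omega(\ell^2,x')-\omega(-\ell^2,x')|\ge1/10
\]
on a subset of $\Sigma'$ of area at least $3$. For almost every such $x'$,
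Cauchy--Schwarz and \eqref{eq:profile} give
$\int_{-\ell^2}^{\ell^2}\rho|\partial_1\omega|^2\,\dd x_1\ge cL^{-2}$. Put
$\EE_j=\EE((-\ell^2,\ell^2)\times\Sigma_j)$. Since $|\Sigma|=4$, we conclude that
\begin{equation}\label{eq:half}
 \sum_{j\in J}\EE_j\ge cL^{-2}\qquad\text{whenever }|J|\ge m^2/2 .
\end{equation}

\emph{Step 5: closing channels without changing the features.}
We may assume $n\le m$, since $m\ge e^{\theta L/4}$. The set
$J_0=\{j:\EE_j\le4\EE(\RR^3)/m^2\}$ has at least $3m^2/4$ elements. For
$j\in J_0$, choose $z_j\in\{-e^{-L}/2,e^{-L}/2\}$ such that the layer
$B_j=\{|x_1-z_j|<e^{-L}/2\}\times\Sigma_j$ satisfies $\EE(B_j)\le\EE_j/2$. This is
possible because the two candidate layers are disjoint subsets of
$(-\ell^2,\ell^2)\times\Sigma_j$. For $\xi\in[-1,1]^{J_0}$, set
\[
 \sigma_\xi=\rho\Bigl(1-\sum_{j\in J_0}\xi_j\mathbf 1_{B_j}
       \cos^2\bigl(\pi e^L(x_1-z_j)\bigr)\Bigr).
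\]
The function $s\mapsto(1-\xi_j\cos^2s)^{1/2}$ is $1$-Lipschitz, and $\rho$ vanishes
on the walls. Thus $\sqrt{\sigma_\xi}$ is Lipschitz. By \eqref{eq:centralmass},
$\TW(\sigma_\xi)\le C$ and $\norm{\sigma_\xi-\rho}_1\le e^{-L}$.

The conditions $\int(\sigma_\xi-\rho)=0$ and $\dua{a_i}{\sigma_\xi-\rho}=0$ are
$n+1$ homogeneous linear equations for $\xi$. As in the rounding argument of Beck
and Fiala \cite{BF}, take a vertex $\xi$ of the polytope of solutions in
$[-1,1]^{J_0}$. At most $n+1$ of its coordinates lie in $(-1,1)$. Hence the sets
$J_\pm=\{j:\xi_j=\pm1\}$ together have at least $m^2/2$ elements. Replacing $\xi$
by $-\xi$ if necessary, we may assume $\sum_{J_+}\EE_j\ge\sum_{J_-}\EE_j$. Set
$\sigma=\sigma_\xi\in\II_N$.

Let $\omega'=\omega_{\ell,z_j}$ on $(-\ell,\ell)\times\Sigma_j$ for $j\in J_+$, and
let $\omega'=\omega$ elsewhere. This field can jump only across $Z$ and the
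squares $\{z_j\}\times\Sigma_j$ with $j\in J_+$. There $\sigma$ vanishes, so
$\omega'$ is locally $H^1$ on $\{\sigma>0\}$. In the channels indexed by $J_+$, we
have $\sigma\le\rho$ and use \eqref{eq:stretch}. In any other channel with
$j\in J_0$, the energy increases by at most $\EE(B_j)\le\EE_j/2$. Therefore
\begin{align*}
 \int\sigma|\nabla\omega'|^2-\EE(\RR^3)
 &\le-\sum_{J_+}\EE_j+\frac12\sum_{J_-}\EE_j+\frac{C(n+1)}{m^2}+C\ell\\
 &\le-\frac14\sum_{J_+\cup J_-}\EE_j+\frac Cm .
\end{align*}
All changes take place in $\{|x_1|<\ell\}$, so
$\norm{\sqrt\sigma\,\omega'-\psi}_2\le C\ell^{1/2}$. By \eqref{eq:compare} and
\eqref{eq:half},
\[
 P_\kappa(\sigma)-P_\kappa(\rho)\le-cL^{-2}+Cm^{-1}+C\ell^{1/8}.
\]
The last two terms are exponentially small in $L$, which proves the proposition.
\end{proof}

\subsection{Proofs for Section~\ref{sec:networks}}

For integers $R\ge1$ and large $m$, divide $\Omega=(-2R,2R)^3$ into $n=(4Rm)^3$
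cubes $Q_i$ of side $1/m$. Our linear features are the masses
$y(\rho)=(\int_{Q_i}\rho)_{i\le n}\in[0,N]^n$. The $L^1$ Poincar\'e inequality on
each cube and $\norm{\nabla\rho}_1\le2(N\TW(\rho))^{1/2}$ give
\begin{equation}\label{eq:poincare}
 \norm{\rho-\sigma}_{L^1(\Omega)}\le|y(\rho)-y(\sigma)|_1
   +\frac Cm\bigl(\TW(\rho)^{1/2}+\TW(\sigma)^{1/2}\bigr).
\end{equation}
On $\II_N$, the mass $\tau(\rho)$ outside $(-R,R)^3$ is an affine function of
$y(\rho)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $G=F_\kappa$ or $G=\TW$, define
\[
 \widehat G(y)=\inf\bigl\{G(\sigma)+m|y(\sigma)-y|_1:
    \sigma\in\II_N,\ \sigma=0\text{ outside }\Omega\bigr\}.
\]
This function is convex and $m$-Lipschitz, with values in $[0,Cmn]$ on $[0,N]^n$.

\emph{Step 1: the difference of two envelopes.}
We claim that
\begin{equation}\label{eq:envelopes}
 \bigl|\widehat F_\kappa(y(\rho))-\widehat{\TW}(y(\rho))-P_\kappa(\rho)\bigr|
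 \le C\frac{1+\TW(\rho)}{(\log m)^2}
 \quad\text{if }\TW(\rho)\le\sqrt m,\ \tau(\rho)\le\frac1m .
\end{equation}
Multiply $\sqrt\rho$ by $\min\{1,\dist(\cdot,\Omega^c)\}$ and renormalize. By (F1),
this competitor shows that both envelopes are at most $C(1+\TW(\rho))$ at
$y(\rho)$. Let $\sigma_F$ and $\sigma_T$ attain the two infima up to $1/m$. Using
each as a competitor in the other problem gives
\[
 P_\kappa(\sigma_F)-\frac1m\le\widehat F_\kappa(y(\rho))-\widehat{\TW}(y(\rho))
 \le P_\kappa(\sigma_T)+\frac1m .
\]
Each $\sigma\in\{\sigma_F,\sigma_T\}$ satisfies
$\TW(\sigma)+m|y(\sigma)-y(\rho)|_1\le C(1+\TW(\rho))$. By \eqref{eq:poincare} and
the bound on $\tau(\rho)$, we have $\norm{\sigma-\rho}_1\le Cm^{-1/2}$.
Theorem~\ref{thm:modulus} proves \eqref{eq:envelopes}.

\emph{Step 2: networks of polynomial size for the envelopes.}
Let $H$ be the Dirichlet realization of $-\sum_j\Delta_{x_j}+\kappa W$ on
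$\bigwedge^NL^2(\Omega)$, and put $V_a=\sum_{i,j}a_i\mathbf 1_{Q_i}(x_j)$. Write the
penalty as a maximum over the compact cube $[-m,m]^n$. The minimax theorem gives
\[
 \widehat F_\kappa(y)=\max_{a\in[-m,m]^n}\{\lambda_{\min}(H+V_a)-a\cdot y\}.
\]
Let $\Pi$ be the spectral projection of $H$ onto $[0,m^5]$. Comparison with the
Dirichlet Laplacian shows that its rank is at most $(Rm)^C$. We have
$\norm{V_a}\le Nm$ and $\lambda_{\min}(H)\le C$. A normalized ground state $f$ of
$H+V_a$ therefore satisfies $\dua f{Hf}\le Cm$ and $\norm{(1-\Pi)f}\le Cm^{-2}$.
Testing with $\Pi f$ shows that compression to the range of $\Pi$ raises the
lowest eigenvalue by at most $C/m$.

Round the compressed matrices to $O(\log(Rm))$ binary digits per entry. Up to an
error $C/m$, uniformly in $y$, the function $\widehat F_\kappa$ then equals
\[
 \max_{a\in[-m,m]^n}\Bigl\{\lambda_{\min}\Bigl(H_0+\sum_ia_iH_i\Bigr)-a\cdot y\Bigr\},
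\]
where the $H_i$ are rational Hermitian matrices of total encoding length at most
$(Rm)^C$. The objective is concave and can be evaluated to any given precision
in polynomial time. The ellipsoid method computes the maximum of such a function
over a cube, to within $1/m$, in polynomial time \cite[Theorem~4.3.13]{GLS}.
Hard-wiring the matrices gives a Boolean circuit with $(Rm)^C$ gates.
Proposition~\ref{prop:circuit}, with $b=Cmn$ and $q=\lceil nbm\rceil$, yields a
network with $(Rm)^C$ units that approximates $\widehat F_\kappa$ within $C/m$ on
$[0,N]^n$. The same argument applies to $\widehat{\TW}$, with the one-particle
operator $N(-\Delta+\sum_ia_i\mathbf 1_{Q_i})$ in place of $H+V_a$.

\emph{Step 3: a global lower bound.}
Let $\NN$ be the difference of the networks for $\widehat F_1$ and $\widehat{\TW}$,
evaluated at $y(\rho)$. Under the conditions in \eqref{eq:envelopes}, we have
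$|\NN-P_1|\le\delta_m(1+\TW)$ with $\delta_m=C/(\log m)^2$. Define
\[
 \FF=\TW+\max\Bigl\{0,\ \min\bigl\{\NN-\delta_m(1+\TW),\
       m(\sqrt m-\TW),\ 2m(1-m\tau)\bigr\}\Bigr\}.
\]
This is an augmented network of size at most $(Rm)^C$. If the minimum is
positive, the conditions in \eqref{eq:envelopes} hold, and its first entry is at
most $P_1$. Hence $\TW\le\FF\le\FL$ on $\II_N$. If $\TW\le\sqrt m-1$ and
$\tau\le1/(2m)$, the last two entries are at least $m$, while
$P_1\le C\sqrt m\le m$. Thus
\begin{equation}\label{eq:accuracy}
 \FL-\FF\le2\delta_m(1+\TW)\qquad\text{if }\TW\le\sqrt m-1,\ \tau\le\frac1{2m}.
\end{equation}

\emph{Step 4: choice of parameters.}
For (i), cover $K$ by finitely many small $L^1$ balls centered in $K$.
Theorem~\ref{thm:modulus} gives $P_1\le C_{K,\delta}+\frac\delta2(1+\TW)$ on $K$.
Hence $\FL-\FF\le P_1\le\delta(1+\TW)$ at all points of $K$ with
$\TW\ge2C_{K,\delta}/\delta$. Choose $m$ with $2\delta_m\le\delta$ and
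$\sqrt m-1\ge2C_{K,\delta}/\delta$. Since $K$ is tight, we can then choose $R$ with
$\tau\le1/(2m)$ on $K$. Now \eqref{eq:accuracy} covers the remaining points.

For (ii), take $R=m^2$, so that the size is at most $m^{C_1}$, and let
$m=\lfloor S^{1/C_1}\rfloor$. If $S\ge A^C$ with $C$ large, then $m$ is large enough
for the steps above and $m\ge(A+1)^2$. On $\DD_A$, we have $\TW\le\sqrt m-1$ and
$\tau\le A/R\le1/(2m)$, so \eqref{eq:accuracy} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All densities below are supported in a fixed ball and have $\TW\le C$. Put
$\kappa=(C_1/A)^{1/2}$. If $C_1$ and then $A_0$ are large, $\kappa$ is as small as we
need, and the dilations $\rho^\kappa$ of these densities belong to $\DD_A$. By
\eqref{eq:scaling}, it suffices to bound the error $e=\sup|F_\kappa-\FF|$ over
these densities from below, by $c/(\log n)^2$ in (i) and by $c$ in (ii). Here
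$\FF$ is the rescaled approximant, which has the same form and properties.

We first show that $\TW$ can be raised without affecting the features, by
oscillations of the kind used in \cite{Lammert} and \cite[Proposition~3.1]{LO}.
Let $\rho$ be smooth and positive on a closed ball, and let $h\ge0$. Choose $n+2$
smooth functions with disjoint supports in this ball, each bounded by $1/k$ and
with gradient of $L^2$ norm at least $k$. Some linear combination $f_k$, whose
largest coefficient has modulus one, satisfies $\int f_k=0$ and
$\dua{a_i}{f_k}=0$ for all $i$. As $k\to\infty$, we have
$\TW(\rho+f_k)\to\infty$. For large $k$, continuity gives $s_k\in[0,1]$ with
$\TW(\rho+s_kf_k)=\TW(\rho)+h$. Moreover, $P_\kappa(\rho+s_kf_k)\to P_\kappa(\rho)$
by Theorem~\ref{thm:modulus}. With $y=(\dua{a_i}{\rho})_{i\le n}$, we conclude that
\begin{equation}\label{eq:invisible}
 |\Phi(T,y)-T-P_\kappa(\rho)|\le e\qquad\text{for }\TW(\rho)\le T\le C .
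\end{equation}

For (i), apply Proposition~\ref{prop:cut} with $L=\max\{L_0,c^{-1}\log n\}$. Using
\eqref{eq:invisible} for both densities with a common value of $T$ gives
$2e\ge cL^{-2}$.

If $\Phi$ ignores $T$, the choices $T=\TW(\rho)$ and $T=\TW(\rho)+1$ in
\eqref{eq:invisible} give $2e\ge1$. Finally, suppose that $\Phi$ is convex. With
$\zeta$ as in the proof of Proposition~\ref{prop:cut}, put
\[
 \rho_0=N\zeta^2/\norm\zeta_2^2,\qquad \rho_\pm=\rho_0\,(1\pm\sin kx_1).
\]
These densities belong to $\II_N$, since $\zeta$ is even in $x_1$. For a large fixed
$k=k(N)$, \eqref{eq:disconnected} gives $P_\kappa(\rho_\pm)\le C\kappa$. On
$(-1,1)^3$, the density $\rho_0$ is constant and has mass at least $3/2$. The
argument for \eqref{eq:pauli}, with this single box, gives
$1\ge\sqrt{3/2}-CP_\kappa(\rho_0)^{1/2}$. Thus $P_\kappa(\rho_0)\ge c$. Since
$\rho_0=(\rho_++\rho_-)/2$, convexity and \eqref{eq:invisible} with a common $T$
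yield
\[
 2e\ge P_\kappa(\rho_0)-\tfrac12\bigl(P_\kappa(\rho_+)+P_\kappa(\rho_-)\bigr)
 \ge c-C\kappa\ge c/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xc}]
Take $R=m^2$ and $m\ge(A+1)^2$. By \eqref{eq:envelopes}, the difference of the
networks for $\widehat F_1$ and $\widehat F_0$ approximates $F_1-F_0$ within
$CA/(\log m)^2$ on $\DD_A$. Let $\bar\rho=m^3\sum_iy_i(\rho)\mathbf 1_{Q_i}$. Since
$|x|^{-1}\in X^*$, Poincar\'e's inequality gives
\[
 |D(\rho)-D(\bar\rho)|\le C\norm{\rho-\bar\rho}_1\norm\rho_X\le CAm^{-1/2}.
\]
Moreover, $D(\bar\rho)$ is a quadratic form in $y(\rho)$ with coefficients in
$[0,Cm]$. After rounding them, Proposition~\ref{prop:circuit} approximates it
within $C/m$ with $m^C$ units. Choose $m$ to be a small power of $S$, as before.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:energy} and~\ref{sec:gc}}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
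Let $0<\mu\le1/4$. If \eqref{eq:localized} holds and $R=\lceil M\rceil$, then
\eqref{eq:poincare} and Sobolev's inequality give, for $\rho,\sigma\in\II_N$,
\[
 |\dua v{\rho-\sigma}|\le M|y(\rho)-y(\sigma)|_1
   +C(\eta+M/m)\bigl(1+\TW(\rho)+\TW(\sigma)\bigr).
\]
Choose $\eta=c\mu$, a corresponding $M\ge1$, and then $m\ge2M$ of order $M/\mu$,
such that $C(\eta+M/m)\le\mu$. The function
\[
 f(y)=\inf_{\sigma\in\II_N}\{\FL(\sigma)+m|y(\sigma)-y|_1\}
\]
is nonnegative, convex and Lipschitz, and $f(y(\rho))\le\FL(\rho)$. As in
\cite[Theorem~2.5]{LO}, a maximum $\NN$ of zero and finitely many supporting affine
functions satisfies $f-\mu\le\NN\le f$ on $[0,N]^n$. Set
\[
 \GG(\rho)=\mu\TW(\rho)+(1-\mu)\NN(y(\rho)).
\]
Then $\GG$ is convex and $0\le\GG\le\FL$. Given $\rho$, choose $\sigma$ with
$\FL(\sigma)+m|y(\sigma)-y(\rho)|_1\le\NN(y(\rho))+2\mu$. Since $\TW\le\FL$,
\begin{align*}
 \GG(\rho)+\dua v\rho
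 &\ge(1-2\mu)\FL(\sigma)+\dua v\sigma-3\mu\\
 &\ge(1-4\mu)E(v)+2\mu E(2v)-3\mu .
\end{align*}
By \eqref{eq:localized} with one small fixed $\eta$ and Sobolev's inequality, $E(v)$
and $E(2v)$ are bounded on $\mathcal V$. Taking $\mu$ to be a small multiple of
$\delta$ proves the lower energy bound. The upper bound follows from $\FF\le\FL$.
If $M=O(\eta^{-1})$, then $R=O(\delta^{-1})$ and $m=O(\delta^{-2})$, so
$n=O(\delta^{-9})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gc}]
We first prove the modulus of continuity. We may assume that $t$ is small. Put
$\Theta=1+\TW(\rho)+\TW(\sigma)$ and $\ell=t^{-1/48}$. Choose a state $\Gamma$ with
density $\rho$ and energy at most $\FG(\rho)+t$. The quasi-free state with the same
one-body density matrix has interaction energy at most $D(\rho)$, by Wick's
formula. We may thus assume $\Tr(W\Gamma)\le D(\rho)\le C\Theta^{1/2}$, where the
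last step is Hardy's inequality.

The constants in \eqref{eq:hardy} and \eqref{eq:telescope} grow with the particle
number, so we begin by splitting the large sectors. (Minimizers occupy only
finitely many sectors \cite{Csirik}, but we need bounds that are uniform in
$\rho$.) Let $r=\ell\Theta^{-1/2}$. Take a smooth partition $\sum_z\chi_z^2=1$ with
supports of diameter at most $r$ and $\sum_z|\nabla\chi_z|^2\le Cr^{-2}$. For each
$k\ge1$, color the indices $z$ independently and uniformly with
$\lceil k/\ell\rceil$ colors. Let $\chi_{k,j}^2$ be the sum of the $\chi_z^2$ of
color $j$, with $\chi_{k,j}\ge0$. Then
\begin{equation}\label{eq:colors}
 \mathbb E\sum_j\chi_{k,j}(x)^2\chi_{k,j}(y)^2\le\frac\ell k+\frac r{|x-y|}.
\end{equation}
For $0\le\chi\le1$, geometric localization \cite{Lewin} assigns to $\Gamma_k$ a
nonnegative block-diagonal operator $(\Gamma_k)_\chi$ on Fock space. It has the same
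trace, and its $i$-body density matrix is that of $\Gamma_k$ multiplied on both
sides by $\chi^{\otimes i}$. Put
\[
 \widetilde\Gamma=\sum_{k\ge1}\mathbb E\sum_j(\Gamma_k)_{\chi_{k,j}} .
\]
This operator has density $\rho$ and trace at most $1+\nu/\ell$. Its interaction
energy is at most that of $\Gamma$. By the IMS formula, its kinetic energy exceeds
that of $\Gamma$ by at most $C\Theta/\ell^2$. By \eqref{eq:colors},
\begin{equation}\label{eq:pairs}
 \sum_kk(k-1)\Tr\widetilde\Gamma_k\le\ell\nu+2r\Tr(W\Gamma)\le C\ell .
\end{equation}

Apply Proposition~\ref{prop:onebody} to $\gamma=\gamma_{\widetilde\Gamma}$ to obtain
$\gamma'$, and choose $B$ as in \eqref{eq:contraction}, now with $d\le C\ell^{-12}$.
For $1\le k\le\ell^2$, put $Z_k=\widetilde\Gamma_k^{1/2}$ and
$Z_k'=B^{\otimes k}Z_k$. As in \eqref{eq:telescope},
\[
 \sum_{k\le\ell^2}\norm{Z_k-Z_k'}_\HS^2\le\ell^2d\le C\ell^{-10}.
\]
The operator $\bigoplus_{k\le\ell^2}Z_k'Z_k'^*$ has a one-body density matrix
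$\gamma_1\le\gamma'$. By \eqref{eq:hardy} and \eqref{eq:Wdiff}, its interaction
energy is at most $\Tr(W\widetilde\Gamma)+C\Theta/\ell$. The discarded sectors carry
mass at most $C/\ell$ by \eqref{eq:pairs}, and the contraction removes mass at most
$C\ell^{-3}$. Hence $\Tr(\gamma'-\gamma_1)\le C/\ell$.

Add $\gamma'-\gamma_1$ to the one-particle sector. The result $\Gamma'$ has one-body
density matrix $\gamma'$, the same interaction energy, and trace at most $1+s$ with
$s=C/\ell\le1/2$. Let $\Gamma''$ be a state with density $2\sigma$ and energy at most
$C\Theta$. Then $(1-2s)\Gamma'+s\Gamma''$ has density $\sigma$ and trace at most one.
Completing it with the vacuum, we obtain
\[
 \FG(\sigma)\le\TT(\gamma')+\Tr(W\widetilde\Gamma)+\frac{C\Theta}\ell
 \le\FG(\rho)-\TW(\rho)+\TW(\sigma)+\frac{C\Theta}{(\log t)^2}.
\]
By symmetry, this proves the modulus of continuity.

Apart from Step~2 in the proof of Theorem~\ref{thm:upper}, the proofs of
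Theorems~\ref{thm:upper} and~\ref{thm:energy} use only this modulus, convexity and
$\TW\le\FG\le C(1+\TW)$. In that step, we instead approximate the two convex
envelopes by maxima of finitely many supporting affine functions. The rank remains
$(4Rm)^3$.
\end{proof}

\end{document}
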